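\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,setspace}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\onehalfspacing
\title{How Many Constrained Nuisance Parameters Can the Conditional Likelihood Ratio Test Handle?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Conditional Likelihood Ratio test based on a quasi-unconstrained estimator controls size under general constraints when the number of parameters is fixed. I determine how fast the number $L$ of nuisance parameters may grow with the sample size $n$. If $L=o(\sqrt n)$, the test controls size uniformly over all closed parameter spaces, convex or not, with an estimated covariance matrix. This rate cannot be improved. In a regression with binary errors and $L/\sqrt n\to\infty$, convex constraints can make the test reject $K$ true restrictions with probability arbitrarily close to $P(\chi^2_K>z_{1-\alpha}^2)$, although the Wald test remains valid. This is the exact worst case. At the 5\% level it is 10\% for one restriction and about 75\% for five. When the influence functions are bounded and the covariance matrix is known up to scale, adding vanishing noise to the conditioning statistic restores size control for $L$ as large as $n^{1-a}$, for any $a>0$.
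\end{abstract}

\section{Introduction}

Conditional tests remove a nuisance parameter by holding fixed a statistic that is uncorrelated with the estimator of the parameter of interest. In fixed dimension, a central limit theorem turns this zero correlation into asymptotic independence. When the conditioning statistic has many elements, it can be uncorrelated with the estimator and still reveal its value. Here, I find the dimension at which this begins to matter for the Conditional Likelihood Ratio (CLR) test under constraints, and the largest size distortion it can cause.

\citet{Ketz} constructs this test by applying the conditioning argument of \citet{Moreira} to a quasi-unconstrained estimator (QUE), which is one Newton step from a constrained estimator. His parameter space is a product of intervals. \citet{Fry} shows that the test controls size for any compact parameter space once a small constant is added to the critical value, as in \citet{AM}. Both results fix the dimension of the conditioning statistic. Fry handles a high-dimensional nuisance parameter by orthogonalization, and observes in his Remark 1 that this leaves unused any constraints linking it to the parameter of interest. Keeping the nuisance parameter in the CLR statistic would use those constraints, which raises the question of how many nuisance parameters can be kept. I show that the answer is $o(\sqrt n)$.

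Other recent work on constrained nuisance parameters, including \citet{KM}, \citet{Cox} and \citet{Lee}, also takes their number to be fixed. The usual way to let it grow is to couple the estimator with a Gaussian vector. In dimension $J$ the coupling error is of order $J/\sqrt n$ \citep{Zhai,Bonis}, and Zhai uses lattice distributions to show that this order cannot be improved. Such couplings are well suited to convex constraints. For general constraints, the Lipschitz constant of the CLR statistic can be of order $\sqrt J$, so the direct coupling argument requires $J^3=o(n)$. Replacing the estimated covariance matrix by the true one has the same cost. I avoid both steps by comparing the sample with a second sample that differs from it in about $\sqrt n$ observations, and then using an asymptotic form of the argument of \citet{Basu}. My counterexample uses a lattice, as Zhai's does. It must also show that the failure of the Gaussian approximation changes the decisions of this particular test.

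The remedy I study, adding noise before conditioning, comes from \citet{TT} and \citet{BJ}. Barber and Janson also note that an estimator computed from discrete data can reveal the entire sample. Their method and its extensions to higher dimensions (e.g., \citealp{XH}) resample from a specified parametric model. The CLR test uses a Gaussian reference distribution whatever the distribution of the data, so a different argument is needed.

In Section~\ref{s:model}, I define the test, state the assumptions, and verify them for linear regression with many controls. Section~\ref{s:mod} establishes size control below the threshold. Section~\ref{s:high} gives the exact worst-case size above it and analyzes the perturbed test. Proofs are in Appendix A.

\section{Model and Test}\label{s:model}

Let $\theta=(\beta',\delta')'$, where $\beta\in\R^K$ is of interest and $\delta\in\R^L$ is a nuisance parameter. The dimension $K$ is fixed, while $L$ and $J=K+L$ may depend on $n$. The parameter space is a closed set $\Theta_n\subseteq\R^J$ containing the true value $\theta_n=(\beta_n',\delta_n')'$. I consider tests of the true null $\beta=\beta_n$ at a level $\alpha\in(0,1/2)$. I write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

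Let $\tilde\theta$ be the QUE and let $\hat\Sigma$ estimate the variance of $\sqrt n(\tilde\theta-\theta_n)$. The conditioning statistic is $X_n=\tilde\delta-\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}\tilde\beta$. For $b\in\R^K$, define
\[
\tilde\theta(b)=\begin{pmatrix}b\\X_n+\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}b\end{pmatrix},\qquad
q_b(\theta)=n(\tilde\theta(b)-\theta)'\hat\Sigma^{-1}(\tilde\theta(b)-\theta),
\]
\[
CLR(b)=\inf_{\theta\in\Theta_n:\,\beta=\beta_n}q_b(\theta)-\inf_{\theta\in\Theta_n}q_b(\theta).
\]
Let $cv$ be the $1-\alpha$ quantile of $CLR(b)$ when $b\sim N(\beta_n,\hat\Sigma_{\beta\beta}/n)$ and the data are held fixed. The test of \citet{Fry} rejects when $CLR(\tilde\beta)>cv+\epsilon$ for a fixed $\epsilon>0$. By convention it does not reject when $\hat\Sigma$ is not positive definite. I denote its rejection probability by $RP_n(\epsilon)$. The upper bounds below hold along arbitrary sequences of distributions, true values and parameter spaces. They are therefore uniform over any class in which every sequence satisfies the assumptions.

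The assumptions are simplest to state after standardizing. Let $\Sigma_n$ be a nonrandom positive definite matrix, let $A$ be lower triangular with $A\Sigma_nA'=I_J$, and let $\Pi=(I_K,0)$ select the first $K$ coordinates. Define
\[
Y=\sqrt nA(\tilde\theta-\theta_n),\qquad Z=\Pi Y,\qquad V=A\hat\Sigma A'.
\]

\begin{assumption}\label{A1}
The estimators are functions of independent observations $W_1,\dots,W_n$. There are mean-zero vectors $\xi_i=\xi_{i,n}(W_i)\in\R^J$ with $n^{-1}\sum_i\E[\xi_i\xi_i']=I_J$. With $\zeta_i=\Pi\xi_i$, for a constant $\kappa$ and all $i$ and $n$,
\begin{enumerate}
\item $\E|\zeta_i|^4\le\kappa$ and $\E[(1+|\zeta_i|^2)|\xi_i|^4]\le\kappa J^2$.
\item $\|n^{-1}\sum_i\E[|\zeta_i|\,\xi_i\xi_i']\|\le\kappa$.
\end{enumerate}
\end{assumption}

The $\xi_i$ are standardized influence functions, and I write $\bar Y=n^{-1/2}\sum_i\xi_i$. Since $\E|\xi_i|^2$ equals $J$ on average, part 1 asks that higher moments have their natural order. Part 2 is automatic when $\zeta_i$ is bounded. The observations need not be identically distributed or have densities.

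\begin{assumption}\label{A2}
One of the following holds.
\begin{enumerate}
\item $|Y-\bar Y|=o_p(J^{-1/2})$ and $\|V-\bar V\|=o_p(J^{-1})$. Here either $\bar V=I_J$, or $\bar V=n^{-1}\sum_i\hat\xi_i\hat\xi_i'$ with $\hat\xi_i=\xi_i-n^{-1/2}B_i\bar Y$ for nonrandom matrices satisfying
\[
\|B_i\|_F\le\kappa J,\qquad \Big\|\frac1n\sum_iB_iB_i'\Big\|\le\kappa J,\qquad \Big\|\frac1n\sum_iB_i\Pi'\Pi B_i'\Big\|\le\kappa .
\]
\item $\Theta_n$ is convex, $|Y-\bar Y|=o_p(1)$, and $\|V-I_J\|=o_p(J^{-1/2})$.
\end{enumerate}
\end{assumption}

Assumption 2.1 places no restriction on $\Theta_n$. For fixed $J$, it holds for any asymptotically linear estimator with a consistent variance estimator. For growing $J$, it allows the variance to be estimated from residuals, with $B_i$ describing how the residuals depend on the estimate. Sample means with the sample covariance matrix satisfy it with $B_i=I_J$ and no remainders. Assumption 2.2 is intended for nonlinear estimators. When $J^2=o(n)$, it permits a linearization error of order $J/\sqrt n$ and a covariance error of order $\sqrt{J/n}$.

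\subsection{Linear Regression with Many Controls Application}\label{s:reg}

Suppose $W_i=R_i'\theta_n+e_i$, where the regressors $R_i\in\R^J$ are nonrandom and may include treatment indicators, controls and their interactions. The least squares criterion is quadratic, so the QUE is the unrestricted least squares estimator. Let $Q_n=n^{-1}\sum_iR_iR_i'$ be nonsingular, $\Omega_n=n^{-1}\sum_iR_iR_i'\E e_i^2$, and $\Sigma_n=Q_n^{-1}\Omega_nQ_n^{-1}$. The estimator of \citet{White} replaces $\E e_i^2$ by the squared residual.

\begin{condition}\label{C1}
For a constant $\kappa_0$ and all $i$ and $n$, the following hold.
\begin{enumerate}
\item[(i)] The errors are independent, $\E e_i=0$, $\kappa_0^{-1}\le\E e_i^2\le\kappa_0$, and $\E e_i^6\le\kappa_0$.
\item[(ii)] $R_i'Q_n^{-1}R_i\le\kappa_0J$.
\item[(iii)] $|\Sigma_{n,\beta\beta}^{-1/2}\Pi Q_n^{-1}R_i|\le\kappa_0$ and $|\Sigma_{n,\beta\beta}^{-1/2}\Pi\Sigma_nR_i|\le\kappa_0$.
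\end{enumerate}
\end{condition}

Part (ii) bounds each leverage by a multiple of the average leverage. The first bound in part (iii) limits the weight of each observation in $\tilde\beta$, and under homoskedasticity the two bounds are equivalent up to a constant.

\begin{proposition}\label{P:reg}
Under Condition~\ref{C1}, least squares with White's covariance estimator satisfies Assumptions 1 and 2.1, with $Y=\bar Y$ and $V=\bar V$.
\end{proposition}

\section{Moderate-Dimensional Setting}\label{s:mod}

\begin{proposition}[Size Control]\label{P:main}
If Assumptions~\ref{A1} and~\ref{A2} hold and $L=o(\sqrt n)$, then $\limsup_{n\to\infty}RP_n(\epsilon)\le\alpha$ for every $\epsilon>0$.
\end{proposition}

In the regression model, the feasible test is therefore valid under any constraints on $o(\sqrt n)$ coefficients. These may be order restrictions on many treatment effects, or nonconvex restrictions such as sparsity or reduced rank. They may link $\beta$ and $\delta$ in any way, and any number of them may bind.

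The proof redraws about $\sqrt n$ observations so that $Z$ moves by a chosen constant, and shows that the function $CLR(\cdot)$, after centering, barely changes. This function is then asymptotically ancillary in a family of distributions for which $Z$ is asymptotically complete and sufficient, which gives the independence that the test needs. The rate arises as follows. Redrawing moves the standardized nuisance estimate by $O_p(n^{-1/4})$ in any direction chosen in advance. A minimized quadratic form can be bounded above by evaluating it at the old minimizer, and to first order only one direction then matters, that of the old residual. This residual has length $O_p(\sqrt J)$, so the minimum rises by at most $O_p(\sqrt J\,n^{-1/4})$. Exchanging the two samples gives the opposite bound. Neither step uses the shape of $\Theta_n$.

\section{High-Dimensional Setting}\label{s:high}

I begin with a bound that holds in every dimension. Let $z_{1-\alpha}$ be the standard normal quantile, and define
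\[
\alpha_K=P(\chi_K^2>z_{1-\alpha}^2).
\]
Then $\alpha_1=2\alpha$. For $\alpha=0.05$ and $K=1,2,3,5$, the values are $0.10$, $0.26$, $0.44$ and $0.75$.

\begin{proposition}[Upper Bound]\label{P:upper}
For any $L$, $\Theta_n$, $\tilde\delta$ and $\epsilon\ge0$, the CLR test rejects only if the Wald statistic $n(\tilde\beta-\beta_n)'\hat\Sigma_{\beta\beta}^{-1}(\tilde\beta-\beta_n)$ is at least $z_{1-\alpha}^2$. If the Wald statistic converges in distribution to $\chi^2_K$, then $\limsup_nRP_n(\epsilon)\le\alpha_K$.
\end{proposition}

This is an elementary consequence of the convexity of the conditional acceptance region, a property that \citet{Ketz} uses to study admissibility. The bound is the size of a one-sided test whose direction is chosen after seeing $\tilde\beta$. The next result shows that convex constraints can make the CLR test behave in this way.

Consider the \emph{group model}, a regression with $J>K$ groups of $m$ observations each, so that $n=mJ$ and $J^2/n=J/m$. The errors are $\pm1$ with equal probability. The vector of group means is $O'\theta$, where $O$ is an orthogonal matrix whose first $K$ rows are
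\[
O_{kj}=\sqrt{2/J}\,\cos\big(\pi k(j-1/2)/J\big).
\]
If the groups are ordered doses of a treatment, $\beta$ collects $K$ smooth contrasts of the dose-response curve. Here $\Sigma_n=Q_n^{-1}=JI_J$, and Condition~\ref{C1} holds with $\kappa_0=\sqrt{2K}$ for every $J$ and $m$. The estimator is linear and unbiased, and $\tilde\beta$ is exactly uncorrelated with $\tilde\delta$.

\begin{proposition}[Sharpness]\label{P:lower}
In the group model, suppose $m\to\infty$ and $J^2/n\to c\in(0,\infty]$. Let $\hat\Sigma$ be the true covariance matrix, the usual homoskedastic estimator, or, if $J\le n^{3/5}$, White's estimator. For every $\tau>0$, there are $\epsilon_0>0$ and nonrandom convex polytopes $\Theta_n\ni\theta_n$ such that
\[
\liminf_{n\to\infty}RP_n(\epsilon)\ge\alpha_K-\tau\qquad\text{for all }\epsilon\in[0,\epsilon_0].
\]
If $c=\infty$, then $\epsilon_0$ can be any prescribed positive number.
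\end{proposition}

Take the group model with White's estimator and $J\le n^{3/5}$. By Propositions~\ref{P:main} and~\ref{P:lower}, the latter applied along subsequences, the test controls size for every $\epsilon>0$ and every sequence of closed parameter spaces \emph{if and only if} $L=o(\sqrt n)$. Restricting attention to convex sets does not change the threshold. If $L/\sqrt n\to\infty$, the worst-case asymptotic size is exactly $\alpha_K$ for every $\epsilon$. The Wald test has asymptotic size $\alpha$ throughout.

To see where the failure comes from, note that moving $Z$ by a constant requires changing the signs of order $\sqrt n$ errors. To leave $\tilde\delta$ nearly unchanged, these changes must be spread over the groups in proportion to the contrast weights. With order $\sqrt n$ groups or more, this would require fractional changes. The nuisance estimate therefore reveals $Z$, and the polytope passes this information to the test statistic.

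\begin{remark}[Regularized Nuisance Estimates]
Proposition~\ref{P:upper} assumes nothing about $\tilde\delta$. It applies when $L>n$, $\tilde\beta$ is an asymptotically normal orthogonalized estimator, and $\tilde\delta$ is a LASSO estimate, provided $\hat\Sigma$ is positive definite and $\hat\Sigma_{\beta\beta}$ is consistent. Using the joint constraints in Remark 1 of \citet{Fry} can then at most double the size of a test of one restriction. Lowering the nominal level until the bound equals $\alpha$ is not a useful correction, since the resulting test rejects only when the Wald statistic reaches its own critical value.
\end{remark}

\subsection{A Perturbed Test}

The information used in Proposition~\ref{P:lower} is stored at a fine scale, which suggests erasing it with noise. Let $\Lambda_n=\Sigma_{n,\delta\delta}-\Sigma_{n,\delta\beta}\Sigma_{n,\beta\beta}^{-1}\Sigma_{n,\beta\delta}$. The \emph{perturbed test} adds an independent $N(0,\sigma_n^2\Lambda_n/n)$ vector to $\tilde\delta$, leaves $\tilde\beta$ unchanged, and then proceeds as before.

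\begin{proposition}[Perturbed Test]\label{P:noise}
Suppose Assumption~\ref{A1} holds with $Y=\bar Y$, $|\zeta_i|\le\kappa$ and $|\xi_i|^2\le\kappa J$, and that $\hat\Sigma=\hat c\,\Sigma_n$ for a scalar $\hat c\overset{p}{\to}1$. If $0<\sigma_n\le1$ and $J/(n\sigma_n^4)=O(n^{-a})$ for some $a>0$, then the perturbed test satisfies $\limsup_nRP_n(\epsilon)\le\alpha$ for every sequence of closed parameter spaces and every $\epsilon\ge0$.
\end{proposition}

The result covers homoskedastic regressions with bounded errors under Condition~\ref{C1}, including the group model. In these models $\Lambda_n$ is known up to a factor that can be absorbed into $\sigma_n$. With $\sigma_n=1/\log n$, the noise has a vanishing share of the variance of $X_n$, and $L$ can grow like any power of $n$ below one. The adjustment to the critical value is also no longer needed.

\section{Discussion}

The threshold concerns validity under all constraints. The polytopes in Proposition~\ref{P:lower} have very many vertices and are fitted to the support of the data, so particular constraints, such as sign restrictions, may allow more nuisance parameters. For nonlinear estimators under nonconvex constraints, the remainder bounds in Assumption 2.1 may be more restrictive than $L=o(\sqrt n)$.

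I have not shown that the perturbed test remains valid above the threshold when the whole covariance matrix is estimated, and I make no claim about its power. Determining when conditioning on many constrained parameters gives more power than orthogonalizing with respect to them is a natural next step.

\section*{Appendix A. Proofs of the Main Results}
\renewcommand{\theequation}{A.\arabic{equation}}

\textbf{Notational Notes}: Constants $C$ do not depend on $n$ or $i$, and symbols introduced within a proof are local to it. Let $\mu=N(0,I_K)$ and $S=\sqrt nA(\Theta_n-\theta_n)$, so that $0\in S$. Define
\[
y(z)=Y+V\Pi'V_{\beta\beta}^{-1}(z-Z),\qquad F(y,V)=\min_{h\in S}(y-h)'V^{-1}(y-h).
\]
Because $A$ is lower triangular, $y(z)=\sqrt nA(\tilde\theta(b)-\theta_n)$ for $z=\sqrt nA_{\beta\beta}(b-\beta_n)$, and the null restriction is $\Pi h=0$. Since $\Pi y(0)=0$,
\begin{equation}\label{e:sq}
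(y(z)-h)'V^{-1}(y(z)-h)=(y(0)-h)'V^{-1}(y(0)-h)-2z'V_{\beta\beta}^{-1}\Pi h+z'V_{\beta\beta}^{-1}z.
\end{equation}
Hence $CLR(b)-CLR(\beta_n)$ equals
\[
H(z)=z'V_{\beta\beta}^{-1}z-F(y(z),V)+F(y(0),V).
\]
The test rejects when $H(Z)>cv_H+\epsilon$, where $cv_H$ is the $1-\alpha$ quantile of $H$ under $N(0,V_{\beta\beta})$. By \eqref{e:sq}, $H$ is a finite supremum of affine functions, in the sense that it is finite everywhere, so it is convex for any $S$. I set $H=0$ when $V$ is not positive definite. Let $H_0(z;x)$ be the value of $H(z)$ when $V=I_J$ and $Y_\delta=x$. Finally, define the smoothed p-value
\[
p(z)=\int k_\epsilon\big(H(g)-H(z)\big)\,d\mu(g),
\]
where $k_\epsilon(u)=\min\{1,\max\{0,1+u/\epsilon\}\}$ for $\epsilon>0$ and $k_0(u)=\mathbf 1\{u\ge0\}$. Lemmas A1 and A2 are at the end of this appendix.

\bigskip\noindent\textbf{Proof of Proposition~\ref{P:reg}}
\begin{proof}
Let $g_i=AQ_n^{-1}R_i$, $f_i=(A^{-1})'R_i=A\Sigma_nR_i$, and $\xi_i=g_ie_i$. Then $Y=\bar Y$ and $n^{-1}\sum_i\E[\xi_i\xi_i']=I_J$, so $\|n^{-1}\sum_ig_ig_i'\|\le\kappa_0$. The residuals are $e_i-n^{-1/2}f_i'\bar Y$, so $V=\bar V$ with $B_i=g_if_i'$. Parts (i) and (ii) give $|g_i|^2=R_i'\Omega_n^{-1}R_i\le\kappa_0^2J$ and $|f_i|^2=R_i'\Sigma_nR_i\le\kappa_0^2J$. Since $\Pi A=A_{\beta\beta}\Pi$ and $A_{\beta\beta}'A_{\beta\beta}=\Sigma_{n,\beta\beta}^{-1}$, part (iii) gives $|\Pi g_i|,|\Pi f_i|\le\kappa_0$. Assumption~\ref{A1} now follows from $\E e_i^6\le\kappa_0$. The bounds in Assumption 2.1 follow from $\|B_i\|_F=|g_i||f_i|$, $B_iB_i'=|f_i|^2g_ig_i'$, and $B_i\Pi'\Pi B_i'=|\Pi f_i|^2g_ig_i'$.
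\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:main}}
\begin{proof}
I verify the hypotheses of Lemma A1. Lyapunov's theorem gives $Z\Rightarrow\mu$. Fix $t\in\R^K$, let $P_i$ be the law of $W_i$, and put $w_i=1+|\zeta_i|$. Assumption~\ref{A1} implies
\begin{equation}\label{e:mom}
\E w_i^2\le C,\quad \E[w_i^2|\xi_i|^2]\le CJ,\quad \E[w_i^2|\xi_i|^4]\le CJ^2,\quad \Big\|\frac1n\sum_i\E[w_i\xi_i\xi_i']\Big\|\le C.
\end{equation}

\emph{Step 1: A tilted sample.} Let $s_i$ be $t'\zeta_i\mathbf 1\{|\zeta_i|\le n^{1/4}\}$ minus its mean. Then $|s_i|\le2|t|n^{1/4}$, $1+|s_i|\le Cw_i$, and $\E(s_i-t'\zeta_i)^2\le Cn^{-1/2}$. For large $n$, $\ell_n(t)=\prod_i(1+s_i/\sqrt n)$ is positive and has mean one. Since $n^{-1/2}\sum_is_i=t'Z+o_p(1)$ and $n^{-1}\sum_is_i^2\overset{p}{\to}|t|^2$, expanding the logarithm gives
\[
\ell_n(t)=\exp(t'Z-|t|^2/2)+o_p(1).
\]
The limit in distribution has mean one, so $\ell_n(t)$ is uniformly integrable. Every $o_p$ or $O_p$ statement under the original law therefore also holds under the law with density $\ell_n(t)$.

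Let $s_i^+$ and $s_i^-$ be the positive and negative parts of $s_i$, and let $c_i$ be their common mean. Construct a sample $W^\circ$ from $W$ independently across $i$. With probability $(1+s_i^-(W_i))/\sqrt n$, set $I_i=1$ and draw $W_i^\circ$ afresh from $(1+s_i^+)dP_i/(1+c_i)$. Otherwise set $I_i=0$ and $W_i^\circ=W_i$. Then $W_i^\circ$ has law $(1+s_i/\sqrt n)dP_i$, so $W^\circ$ has density $\ell_n(t)$. By Bayes' rule, conditional on $W^\circ$, we have $I_i=1$ with probability $n^{-1/2}(1+s_i^+)/(1+s_i/\sqrt n)$ evaluated at $W_i^\circ$, and in that case $W_i$ has law $(1+s_i^-)dP_i/(1+c_i)$.

I will show that $V_{\beta\beta}\overset{p}{\to}I_K$ and that
\begin{equation}\label{e:goal}
H^\circ(z)-H(z)=o_p(1)\qquad\text{for each fixed }z,
\end{equation}
where $H^\circ$ is $H$ computed from $W^\circ$. Because $k_\epsilon$ is bounded and Lipschitz, dominated convergence then gives $\E|p^\circ(z)-p(z)|\to0$. This implies \eqref{e:anc}, and Lemma A1 completes the proof.

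\emph{Step 2: Bounds that hold in both directions.} Condition on either sample and call its $\sigma$-field $\mathcal F$. In this step and in Steps 5 and 6, unstarred quantities belong to that sample and starred quantities to the other. In both cases the unstarred observations are independent with densities at most 2 relative to $P_i$. Given $\mathcal F$, the pairs $(I_i,W_i^*)$ are independent, and $I_i=1$ with probability $\pi_i\le Cw_i/\sqrt n$, where $\pi_i$ depends only on the $i$th unstarred observation. When $I_i=1$, $W_i^*$ has a nonrandom law $\nu_i$ with density at most $Cw_i$ relative to $P_i$.

Let $\Delta=\bar Y^*-\bar Y\mp\Pi't$, with the upper sign when $\mathcal F$ is generated by $W$. I claim that
\begin{equation}\label{e:key}
\Big\|\E\Big[\frac1n\sum_iI_i(\xi_i\xi_i'+\xi_i^*\xi_i^{*\prime})\,\Big|\,\mathcal F\Big]\Big\|=O_p(n^{-1/2}),\qquad
\big\|\E[\Delta\Delta'\mid\mathcal F]\big\|=O_p(n^{-1/2}).
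\end{equation}
The first matrix is at most $Cn^{-1/2}\Gamma$ in the semidefinite order, where
\[
\Gamma=\frac1n\sum_iw_i\Big(\xi_i\xi_i'+\int w_i\xi_i\xi_i'\,dP_i\Big).
\]
By \eqref{e:mom}, $\|\E\Gamma\|\le C$ and $\E\|\Gamma-\E\Gamma\|_F^2\le CJ^2/n\to0$. This proves the first bound.

The conditional variance of $\Delta$ is at most twice the first matrix in \eqref{e:key}. The conditional mean of $\bar Y^*-\bar Y$ is $n^{-1/2}\sum_i\pi_i(\int\xi_i\,d\nu_i-\xi_i)$. This is a sum of independent vectors, and by \eqref{e:mom} its mean squared distance from its expectation is at most $CJ/n=O(n^{-1/2})$. Up to the sign, that expectation is
\[
\frac1n\sum_i\int s_i\xi_i\,dP_i=\Pi't-\frac1n\sum_i\int t'\zeta_i\mathbf 1\{|\zeta_i|>n^{1/4}\}\,\xi_i\,dP_i.
\]
By Cauchy--Schwarz, the inner product of the last term with any unit vector is at most $|t|\sqrt\kappa\,n^{-1/4}$. Thus $|\E[\Delta\mid\mathcal F]|^2=O_p(n^{-1/2})$, which proves the second bound. Taking the trace and applying Markov's inequality conditionally gives $|\Delta|^2=O_p(J/\sqrt n)=o_p(1)$.

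\emph{Step 3: Convex constraints.} Under Assumption 2.2, $V_{\beta\beta}\overset{p}{\to}I_K$, and Lemma A2 gives $H(z)=H_0(z;\bar Y_\delta)+o_p(1)$ in both samples. The two values of $\bar Y_\delta$ differ by at most $|\Delta|$, so \eqref{e:goal} follows from the Lipschitz bound in that lemma. For the rest of the proof, suppose Assumption 2.1 holds.

\emph{Step 4: Removing the remainders.} I first show that
\begin{equation}\label{e:cov}
\|\bar V-I_J\|=o_p(1),\qquad \|(\bar V-I_J)\Pi'\|=O_p(\sqrt{J/n})=o_p(J^{-1/2}).
\end{equation}
This is trivial if $\bar V=I_J$. Otherwise, let $\Xi$ have rows $\xi_i'/\sqrt n$, let $\cB(y)$ have rows $(B_iy)'/n$, and put $\hat\Xi=\Xi-\cB(\bar Y)$, so that $\bar V=\hat\Xi'\hat\Xi$. Assumption 2.1 gives
\begin{equation}\label{e:B}
\|\cB(y)\|^2\le\kappa J|y|^2/n,\qquad \|\cB(\Pi't)\|^2\le\kappa|t|^2/n.
\end{equation}
Since $\E\|\Xi'\Xi-I_J\|_F^2\le\kappa J^2/n$ and $\E|\bar Y|^2=J$, the first part of \eqref{e:cov} follows. For the $k$th coordinate vector $u$, with $k\le K$, write
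\[
(\bar V-I_J)u=(\Xi'\Xi-I_J)u-\frac1{\sqrt n}\Big(\frac1n\sum_i\zeta_{ik}B_i\Big)\bar Y-\hat\Xi'\cB(\bar Y)u.
\]
The first term has second moment at most $CJ/n$. In the second, $\E\|n^{-1}\sum_i\zeta_{ik}B_i\|_F^2\le CJ^2/n$. In the third, $\E|\cB(\bar Y)u|^2=n^{-2}\sum_i|B_i'u|^2\le\kappa J/n$. This proves \eqref{e:cov}.

It follows that $V_{\beta\beta}\overset{p}{\to}I_K$ and $|y(z)-\bar y(z)|=o_p(J^{-1/2})$, where $\bar y(z)=(z',\bar Y_\delta')'$. The function $F(\cdot,V)^{1/2}$ is a distance to $S$, so it is Lipschitz with constant $\|V^{-1}\|^{1/2}$. It is $O_p(\sqrt J)$ at $\bar y(z)$ because $0\in S$. Replacing $V$ by $\bar V$ multiplies $F$ by $1+o_p(J^{-1})$. Therefore, in both samples,
\begin{equation}\label{e:red}
H(z)=|z|^2-F(\bar y(z),\bar V)+F(\bar y(0),\bar V)+o_p(1).
\end{equation}

\emph{Step 5: Stability of the covariance estimator.} For any $\mathcal F$-measurable unit vector $u$, I claim that
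\begin{equation}\label{e:stab}
u'(\bar V^*-\bar V)u=O_p(n^{-1/2}),\qquad |(\bar V^*-\bar V)u|=O_p(n^{-1/4}).
\end{equation}
Again this is trivial if $\bar V=I_J$. Otherwise, let $\mathbf I=\operatorname{diag}(I_1,\dots,I_n)$, $D=\Xi^*-\Xi$, and $\cE=\cB(\bar Y^*-\bar Y)$. Since $D=\mathbf ID$,
\begin{equation}\label{e:diff}
\bar V^*-\bar V=(\mathbf I\hat\Xi)'D+D'\mathbf I\hat\Xi-\hat\Xi'\cE-\cE'\hat\Xi+(D-\cE)'(D-\cE).
\end{equation}
By \eqref{e:key}, $|Du|$ and $|\mathbf I\Xi u|$ are $O_p(n^{-1/4})$, and $\|D\|_F^2=O_p(J/\sqrt n)=o_p(1)$. The matrix $n^{-1}\sum_iw_iB_iB_i'$ has a mean of norm at most $CJ$, and its mean squared Frobenius distance from that mean is at most $CJ^4/n$. Its norm is thus $O_p(J)$, and
\[
\E\big[|\mathbf I\cB(\bar Y)u|^2\mid\mathcal F\big]\le Cn^{-3/2}|\bar Y|^2\Big\|\frac1n\sum_iw_iB_iB_i'\Big\|=O_p(J^2n^{-3/2}).
\]
Hence $|\mathbf I\hat\Xi u|=O_p(n^{-1/4})$. Next, $\cE=\pm\cB(\Pi't)+\cB(\Delta)$. By \eqref{e:key} and \eqref{e:B}, $\|\cB(\Delta)\|^2=O_p(J^2n^{-3/2})$ and
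\[
\E\big[|\cB(\Delta)u|^2\mid\mathcal F\big]\le\big\|\E[\Delta\Delta'\mid\mathcal F]\big\|\,n^{-2}\sum_i|B_i'u|^2=O_p(Jn^{-3/2}).
\]
Thus $\|\cE\|=O_p(n^{-1/4})$ and $|\cE u|=O_p(n^{-1/2})$. Substituting these bounds and $\|\hat\Xi\|=O_p(1)$ into \eqref{e:diff} proves \eqref{e:stab}.

\emph{Step 6: Stability of the minimum.} Fix $z$. From a countable dense subset of $S$, choose an $\mathcal F$-measurable $h$ that attains $F(\bar y(z),\bar V)$ to within $1/n$. Put $r=\bar y(z)-h$ and $v=\bar V^{-1}r$, so $|v|^2=O_p(J)$. Let $d=(0',\Delta_\delta')'=\bar y^*(z)-\bar y(z)$ and $q=d-(\bar V^*-\bar V)v$. Since $r+d=\bar V^*v+q$,
\begin{align*}
F(\bar y^*(z),\bar V^*)&\le(r+d)'(\bar V^*)^{-1}(r+d)\\
&=r'\bar V^{-1}r-v'(\bar V^*-\bar V)v+2v'd+q'(\bar V^*)^{-1}q.
\end{align*}
By \eqref{e:key} and \eqref{e:stab}, the second and fourth terms are $O_p(J/\sqrt n)$ and the third is $O_p(\sqrt J\,n^{-1/4})$. Hence $F(\bar y^*(z),\bar V^*)\le F(\bar y(z),\bar V)+o_p(1)$. This holds for both choices of $\mathcal F$, so the two minima differ by $o_p(1)$. Together with \eqref{e:red}, this proves \eqref{e:goal}.
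\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:upper}}
\begin{proof}
The set $\{g:H(V_{\beta\beta}^{1/2}g)\le cv_H+\epsilon\}$ is closed and convex, with $\mu$-measure at least $1-\alpha$. If the test rejects, this set does not contain $g_0=V_{\beta\beta}^{-1/2}Z$, so it lies in a half-space $\{g:u'g\le u'g_0\}$ with $|u|=1$. Therefore $|g_0|\ge u'g_0\ge z_{1-\alpha}$. The Wald statistic equals $|g_0|^2$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:lower}}
\begin{proof}
Let $U_j$ be the sum of the errors in group $j$ divided by $\sqrt m$, so that $Y=OU$ and $|U|^2=J+O_p(\sqrt J)$. For the homoskedastic estimator, $V=\frac{n-|U|^2}{n-J}I_J$. For White's estimator, $V=O\operatorname{diag}(1-U_j^2/m)O'$, and $\max_jU_j^2=O_p(\log J)$ by Hoeffding's inequality. Since $J\le n^{3/5}$ means $J\le m^{3/2}$, all three choices satisfy $\|V-I_J\|=o_p(J^{-1/2})$.

Let $a=O'\Pi'$. Its $j$th row is $\omega_j'/\sqrt J$, where $\omega_j=\omega((j-1/2)/J)$ and $\omega(t)=(\sqrt2\cos\pi kt)_{k\le K}$. For a possible value $u$ of $U$, write $z=a'u$, $x=u-az$, and $\hat x=x/|x|$. Stars denote the same quantities for another value $u^*$. I identify the orthogonal complement of the columns of $a$ with $\R^L$ through $O$, so that $Y=(z,x)$ when $U=u$. Note that $Z\Rightarrow\mu$ and $|Y_\delta|=\sqrt J+O_p(1)$.

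Let $G\sim\mu$. Choose $q_1>q_0>z_{1-\alpha}$ with $P(|G|\ge q_1)\ge\alpha_K-\tau/2$. Then choose $M$ so large that $P(G_1\le q_0)-P(|G|>M)>1-\alpha$ and, for large $n$, $U$ lies with probability at least $1-\tau/2$ in the set $\cU_0$ of possible values satisfying
\[
|z|\le M,\qquad \big||x|-\sqrt J\big|\le M.
\]
Put $\eta=q_1(q_1-q_0)/(8M)$ and $\rho=(\sqrt J-M)/2$. For large $n$, $2\rho\le|x|\le3\rho$ on $\cU_0$.

\emph{Step 1: The direction of $x$ reveals $z$.} I construct sets $\cU\subseteq\cU_0$ with $P(U\in\cU_0\setminus\cU)\to0$, and numbers $s_n\le2\rho^2$, such that
\begin{equation}\label{e:sep}
\rho^2|\hat x^*-\hat x|^2\ge s_n\qquad\text{whenever }u,u^*\in\cU\text{ and }|z^*-z|>\eta.
\end{equation}
They satisfy $\liminf_ns_n>0$, and $s_n\to\infty$ if $c=\infty$. Put $d=z^*-z$ and $r=\sqrt J(|x^*|/|x|-1)$. For large $n$ we have $\eta<|d|\le2M$, $|r|\le3M$, and
\begin{equation}\label{e:lat}
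3\rho|\hat x^*-\hat x|\ge|x^*|\,|\hat x^*-\hat x|=\big|(u^*-u)-(ad+rx/\sqrt J)\big|.
\end{equation}
The vector $u^*-u$ belongs to the lattice $(2/\sqrt m)\mathbb Z^J$.

Suppose $c=\infty$, and take $\cU=\cU_0$. Since $|\omega_j|\le\sqrt{2K}$,
\[
|u^*-u|^2\ge\frac2{\sqrt m}\sum_j|u_j^*-u_j|\ge\frac2{\sqrt m}\sqrt{\frac J{2K}}\,|d|\ge\eta\sqrt{\frac{2J}{Km}}\to\infty.
\]
Also $|ad+rx/\sqrt J|\le4M$, so \eqref{e:sep} follows from \eqref{e:lat}.

Now suppose $c<\infty$. Let $\langle\cdot\rangle$ denote the distance to the nearest integer. The squared distance from $ad+rx/\sqrt J$ to the lattice is $(4J/m)\Psi_n(d,r;u)$, where
\[
\Psi_n(d,r;u)=\frac1J\sum_j\Big\langle\tfrac12\sqrt{m/J}\,(\omega_j'd+rx_j)\Big\rangle^2 .
\]
When $u=U$, we have $\max_j|x_j-U_j|=O_p(J^{-1/2})$. The $U_j$ are i.i.d.\ and converge in distribution to $N(0,1)$, and $\langle\cdot\rangle^2$ is bounded and Lipschitz. Chebyshev's inequality therefore gives
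\[
\Psi_n(d,r;U)\overset{p}{\to}\Psi(d,r)=\int_0^1\E\Big\langle\frac{\omega(t)'d+rG_1}{2\sqrt c}\Big\rangle^2dt.
\]
The convergence is uniform on compact sets because the Lipschitz constant of $\Psi_n$ in $(d,r)$ is $O_p(1)$. For $d\ne0$, the function $\omega(\cdot)'d$ is continuous and not constant, so $\Psi(d,r)>0$. Let $\psi>0$ be the minimum of the continuous function $\Psi$ over $\eta\le|d|\le2M$ and $|r|\le3M$. Let $\cU$ consist of those $u\in\cU_0$ for which $\Psi_n(\cdot,\cdot;u)\ge\psi/2$ on this set. Then \eqref{e:sep} holds with $s_n=2\psi J/(9m)$.

\emph{Step 2: The polytope.} Fix $\lambda>0$ such that $8M^2\lambda(1+\lambda)\le s_n$ for large $n$. Any $\lambda$ will do if $c=\infty$. Let $\Theta_n=\theta_n+S/\sqrt m$, where
\[
S=\operatorname{conv}\big(\{0\}\cup\{(\lambda z^*,\rho\hat x^*):u^*\in\cU\}\big).
\]
Fix $u\in\cU$ and $|g|\le M$. Let $(b,f)$ be the Euclidean projection of $(g,x)$ onto $S$. Write it as a convex combination with weight $w_0$ on the origin and weights $w_{u^*}$ on the other points, and put
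\[
D=\rho^2\Big(2w_0+\sum_{u^*}w_{u^*}|\hat x^*-\hat x|^2\Big).
\]
Then $\hat x'f=\rho-D/(2\rho)$. Because $|x|\ge2\rho$,
\[
|x-f|^2\ge\big(|x|-\rho+D/(2\rho)\big)^2\ge(|x|-\rho)^2+D.
\]
The projection is at least as close to $(g,x)$ as the feasible point $(\lambda z,\rho\hat x)$, so
\[
D\le|g-\lambda z|^2-|g-b|^2\le2M(1+\lambda)|b-\lambda z|.
\]
By \eqref{e:sep}, the total weight on the origin and on points with $|z^*-z|>\eta$ is at most $D/s_n$. Hence
\[
|b-\lambda z|\le\lambda\eta+2M\lambda D/s_n\le\lambda\eta+|b-\lambda z|/2,
\]
which gives $|b-\lambda z|\le2\lambda\eta$. By Lemma A2, $|H_0(g;x)-2\lambda g'z|\le4\lambda\eta M$ for all $|g|\le M$.

\emph{Step 3: Rejection.} Suppose $U\in\cU$ and $|Z|\ge q_1$. Outside an event of vanishing probability, two further statements hold. First, Lemma A2 gives $|H(g)-2\lambda g'Z|\le5\lambda\eta M$ for all $|g|\le M$. Second, the set $\{g:|g|\le M,\ g'Z\le q_0|Z|\}$ has $N(0,V_{\beta\beta})$-probability greater than $1-\alpha$. Thus $cv_H\le2\lambda q_0|Z|+5\lambda\eta M$, and
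\[
H(Z)-cv_H\ge2\lambda|Z|(|Z|-q_0)-10\lambda\eta M\ge6\lambda\eta M.
\]
The test therefore rejects for every $\epsilon\le\epsilon_0:=5\lambda\eta M$. The probability that $U\in\cU$ and $|Z|\ge q_1$ is at least $\alpha_K-\tau+o(1)$. If $c=\infty$, then $\lambda$, and hence $\epsilon_0$, is arbitrary.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:noise}}
\begin{proof}
It suffices to take $\epsilon=0$. Write $\sigma=\sigma_n$ and $X=\bar Y_\delta$. Since $A_{\delta\delta}\Lambda_nA_{\delta\delta}'=I_L$, the perturbation replaces $X$ by $X+\sigma G$ with $G\sim N(0,I_L)$. Since $V=\hat cI_J$, we have $H=H_0(\cdot;X+\sigma G)/\hat c$, so $p$ depends only on $X+\sigma G$. (Redefining $\hat c$ on an event of vanishing probability, I take $\hat c>0$.) I apply Lemma A1 with $\ell_n(t)=e^{t'Z}/\E e^{t'Z}$. Boundedness of $\zeta_i$ gives $\E e^{t'Z}\to e^{|t|^2/2}$, as required.

For measurable $f$ with $|f|\le1$, put $\phi(x)=\E f(x+\sigma G)$. Gaussian integration by parts and the orthogonality of Hermite polynomials give $\|\nabla^r\phi(x)\|_F\le\sqrt{r!}\,\sigma^{-r}$ for all $r$ and $x$. For $\tau\in[0,1]$, let $\E_\tau$ denote expectation under the density $\ell_n(\tau t)$. The observations remain independent, and each has density $1+O(n^{-1/2})$ relative to its original law. To prove \eqref{e:anc}, it suffices to show that
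\begin{equation}\label{e:der}
\frac d{d\tau}\E_\tau\phi(X)=\frac1{\sqrt n}\sum_i\E_\tau[s_i\phi(X)],\qquad s_i=t'\zeta_i-\E_\tau t'\zeta_i,
\end{equation}
tends to zero uniformly in $\tau$ and $f$.

Let $v_i=(\xi_{i,\delta}-\E_\tau\xi_{i,\delta})/\sqrt n$. Then $|v_i|\le b:=2\sqrt{\kappa J/n}$ and $\|\sum_i\E_\tau v_iv_i'\|\le2$ for large $n$. The product of $s_i$ and the tilted density is $t'\zeta_i+O(n^{-1/2})$ uniformly, and $\sum_i\E[t'\zeta_i\,\xi_{i,\delta}]=0$. Cauchy--Schwarz, applied in each direction, therefore gives
\begin{equation}\label{e:first}
\Big|n^{-1/2}\sum_i\E_\tau[s_iv_i]\Big|\le Cn^{-1/2}.
\end{equation}
Define the commuting operators $T_i\phi(x)=\E_\tau\phi(x+v_i)$ and $M_i\phi(x)=\E_\tau[s_i\phi(x+v_i)]$. Fix an integer $k$ with $a(2k+1)>1$. Independence gives $\E_\tau[s_i\phi(X)]=\E_\tau(M_i\phi)(X-v_i)$, and $\E_\tau(T_i\chi)(X-v_i)=\E_\tau\chi(X)$ for any bounded measurable $\chi$. Using $1=T_i\sum_{l<k}(1-T_i)^l+(1-T_i)^k$,
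\begin{equation}\label{e:exp}
\E_\tau[s_i\phi(X)]=\sum_{l=0}^{k-1}\E_\tau\big(M_i(1-T_i)^l\phi\big)(X)+\E_\tau\big(M_i(1-T_i)^k\phi\big)(X-v_i).
\end{equation}
Here $(M_i(1-T_i)^l\phi)(x)=\sum_{j=0}^l(-1)^j\binom lj\E_\tau[s_i\phi(x+u_{ij})]$, where $u_{ij}$ is $v_i$ plus $j$ independent copies of $v_i$. In each such expression, replace $\phi$ by its Taylor polynomial of degree $2k$ at $x$. The error is at most $C(b/\sigma)^{2k+1}$.

Because $v_i$ and $s_i$ have mean zero, $1-T_i$ lowers the degree of a polynomial by at least two, and $M_i$ lowers it by at least one. The last term in \eqref{e:exp} thus consists only of its Taylor error. In the other terms, degree zero contributes nothing, and degree one contributes only $(\E_\tau\nabla\phi(X))'\E_\tau[s_iv_i]$. Each degree $r\ge2$ contributes a linear combination, with coefficients depending only on $k$ and $r$, of inner products between $\E_\tau\nabla^r\phi(X)$ and $\E_\tau[s_iu_{ij}^{\otimes r}]$. With stars denoting an independent copy of all variables,
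\begin{align*}
\Big\|\sum_i\E_\tau[s_iu_{ij}^{\otimes r}]\Big\|_F^2&=\sum_{i,h}\E_\tau\big[s_is_h^*(u_{ij}'u_{hj}^*)^r\big]\\
&\le Cb^{2r-4}\Big\|\sum_i\E_\tau u_{ij}u_{ij}'\Big\|_F^2\le Cb^{2r-4}J.
\end{align*}
Combining this with \eqref{e:first}, the absolute value of \eqref{e:der} is at most
\[
C\Big(\frac1{\sigma\sqrt n}+\frac{\sqrt{J/n}}{\sigma^2}\sum_{r=2}^{2k}(b/\sigma)^{r-2}+\sqrt n\,(b/\sigma)^{2k+1}\Big).
\]
Since $b/\sigma\le b/\sigma^2=O(n^{-a/2})$, this tends to zero.
\end{proof}

\noindent\textbf{Lemma A1} Fix $\epsilon\ge0$, and suppose $Z\Rightarrow\mu$ and $V_{\beta\beta}\overset{p}{\to}I_K$. Suppose that for each $t\in\R^K$ there are nonnegative variables $\ell_n(t)=\exp(t'Z-|t|^2/2)+o_p(1)$ with mean one such that
\begin{equation}\label{e:anc}
\E\big[(\ell_n(t)-1)\,f(p(z_1),\dots,p(z_k))\big]\to0
\end{equation}
for all finite sets of points $z_1,\dots,z_k$ and all bounded Lipschitz $f$. Then $\limsup_nRP_n(\epsilon)\le\alpha$.

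\begin{proof}
If the test rejects, the set $\{g:H(g)\ge H(Z)-\epsilon\}$ has $N(0,V_{\beta\beta})$-probability at most $\alpha$. Then $p(Z)$ is at most $\alpha$ plus the total variation distance between $N(0,V_{\beta\beta})$ and $\mu$, which is $o_p(1)$. Since $p(z)$ is a nonincreasing function of $H(z)$, each set $\{p>a\}$ is convex. Since $p(z)\ge\mu\{g:H(g)\ge H(z)\}$, we also have $\mu\{p\le a\}\le a$.

Fix $\eta>0$ and finitely many disjoint cubes $Q$ of side $\eta$ with total $\mu$-measure at least $1-\eta$. Let $\chi:\R\to[0,1]$ be Lipschitz, equal to one up to $\alpha+\eta$, and equal to zero from $\alpha+2\eta$ onward. Let $u_Q$ be the maximum of $\chi(p(z))$ over the vertices $z$ of $Q$. If $Z\in Q$ and $p(Z)\le\alpha+\eta$, convexity implies $u_Q=1$. Therefore
\begin{equation}\label{e:cubes}
RP_n(\epsilon)\le\sum_Q\E[\mathbf 1\{Z\in Q\}u_Q]+\eta+o(1).
\end{equation}
Any subsequence has a further subsequence along which $(Z,u_Q)\Rightarrow(G,u)$ for some pair with $G\sim\mu$. The variables $\ell_n(t)$ are uniformly integrable, because they are nonnegative and have the same mean as their limit in distribution. So \eqref{e:anc} gives $\E[e^{t'G}(u-\E u)]=0$ for every $t$. Uniqueness of Laplace transforms implies $\E[u\mid G]=\E u$. Consequently $\E[\mathbf 1\{Z\in Q\}u_Q]-\mu(Q)\E u_Q\to0$ along the full sequence.

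If $u_Q>0$, then $Q$ either lies outside the convex set $\{p>\alpha+2\eta\}$ or lies within distance $\eta\sqrt K$ of its boundary. The $\mu$-measure of the $r$-neighborhood of the boundary of any convex set is at most $r$ times a constant depending only on $K$ \citep[Section 3]{BR}. Hence $\sum_Q\mu(Q)u_Q\le\alpha+2\eta+C_K\eta$. Substituting into \eqref{e:cubes} and letting $\eta\downarrow0$ proves the lemma.
\end{proof}

\noindent\textbf{Lemma A2} Suppose $S$ is convex, and let $\pi_S$ be the Euclidean projection onto $S$. Then
\[
H_0(z;x)=2\int_0^1z'\Pi\,\pi_S(sz,x)\,ds,\qquad |H_0(z;x)-H_0(z;x^*)|\le2|z||x-x^*|.
\]
If also $Z=O_p(1)$, $|Y|=O_p(\sqrt J)$, $|Y-\bar Y|=o_p(1)$ and $\|V-I_J\|=o_p(J^{-1/2})$, then $\sup_{|z|\le M}|H(z)-H_0(z;\bar Y_\delta)|=o_p(1)$ for every $M$.

\begin{proof}
The minimizer $h(z)$ in $F(y(z),V)$ is unique and continuous in $z$. By \eqref{e:sq}, $2V_{\beta\beta}^{-1}\Pi h(z)$ is a subgradient of $H$ at $z$. Since $H(0)=0$,
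\[
H(z)=2\int_0^1z'V_{\beta\beta}^{-1}\Pi h(sz)\,ds.
\]
Taking $V=I_J$ gives the formula for $H_0$, and the Lipschitz bound holds because $\pi_S$ is nonexpansive.

For the last claim, put $r=y(z)-\pi_S(y(z))$ and $d=h(z)-\pi_S(y(z))$. The optimality conditions for the two projections give $r'd\le0$ and $(r-d)'V^{-1}d\ge0$. Thus $d'V^{-1}d\le r'(V^{-1}-I_J)d$. Because $0\in S$, we have $|r|\le|y(z)|$, so
\[
|d|\le\|V\|\,\|V^{-1}-I_J\|\,|y(z)|=o_p(1)
\]
uniformly over $|z|\le M$. Also $|y(z)-(z,\bar Y_\delta)|=o_p(1)$ uniformly over this set. Comparing the two integral formulas proves the claim.
\end{proof}

\end{document}
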